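\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cond}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Statistical Robust Chinese Remainder Theorem:
A Short Proof of Optimal Residue Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To recover several numbers from unordered noisy residues by the Chinese
Remainder Theorem (CRT), one must decide which residues belong together.
Du, Wang and Xiao found that, for Gaussian errors satisfying a separation
assumption, the maximum a posteriori (MAP) clustering comes from cutting a
circle at one of the observed residues and sorting. In this paper, we give
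a short, self-contained proof of this theorem for any number of unknowns,
any number of moduli and unequal variances. One change of variables gives
the posterior. One exchange, which replaces two clusters by their
coordinatewise minimum and maximum, then shows that every maximizer is
sorted. The same exchange proves their second theorem, that a cyclic shift
is an optimal matching on the circle. Two examples show that the rule for
choosing the cut has to be corrected to the form proved here.
\end{abstract}

\section{Introduction}

\noindent An undersampled waveform reveals its frequencies only modulo the
sampling rate, and a phase measurement reveals a distance only modulo the
wavelength. With $L$ different moduli, the Chinese Remainder Theorem (CRT)
resolves such ambiguity, and its robust versions \cite{closed}, \cite{mle}
tolerate small errors in the residues. When $N$ numbers are measured at
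once, the residues also arrive without labels. Deterministic schemes
restore the labels by using redundant moduli \cite{tsp}. Du, Wang and Xiao
\cite{source} proposed to estimate them statistically, and each of their
two algorithms rests on one theorem.

\begin{itemize}
\item \textbf{Clustering:} Their main result \cite[Theorem~1]{source}
reduces the maximum a posteriori (MAP) estimation of the labels to $NL$
candidates, each obtained by cutting a circle and sorting. A later version
with G.~Xiao \cite{revised} corrects the score of a cut and keeps the
argument; we know of no other proof. That argument orders the errors along
arcs, shows that the arcs are unique, shows that the separation assumption
is independent of the labels, sums over the wrappings of the noise, and
checks that the outcome does not depend on the cut. It ends with a Gaussian
integral and the rearrangement inequality. It also needs the sorted
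clustering to satisfy the separation assumption, which neither version
proves.

\item \textbf{Matching:} Their second result \cite[Theorem~2]{source} says
that two $N$-point sets on a circle are optimally matched by a cyclic
shift, and is proved by examining four configurations of crossing pairs.
This fact is also known in optimal transport. Werman et al.\ \cite{werman}
treated the arc-length cost, and Delon, Salomon and Sobolevski \cite{dss}
treated general Monge costs through locally optimal periodic plans on the
line. The discrete proofs in \cite{drg} and \cite{peyre} choose a suitable
cut for distinct points and pass to a limit for repeated ones.
\end{itemize}

Our contribution is as follows.

\begin{itemize}
\item We prove the clustering theorem from two short lemmas. The first is a
change of variables that replaces all five preparatory steps above. The
second is an exchange of two clusters, which replaces the rearrangement
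inequality and also supplies the missing separation step. The only theorem
we quote is the ordinary CRT.
\item We deduce the matching theorem from the same exchange, with no case
analysis, cut or limit.
\item We show by example that the score printed in \cite{source} is
incorrect, and that the score of \cite{revised} must be optimized only over
cuts that respect the assumption.
\end{itemize}

The tools themselves are not new. Subtracting a reference residue is the
starting point of the closed-form robust CRT of Wang and Xia \cite{closed},
and cutting the circle already appears in \cite{tsp}. The minimum--maximum
exchange is the standard argument for submodular, or Monge, costs
\cite{lorentz}, \cite{bein}. Applying it to all periodic translates is the
idea of Aubry's non-crossing lemma \cite{aubry}, and the connection between
that theory and transport on the circle is made in \cite{dss}.

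Section II describes the model. Section III proves the clustering theorem
and Section IV the matching theorem. Section V contains the two examples,
which the proofs do not use, and Section VI concludes.

\section{Background}

\noindent We use the model of \cite{source}. The moduli are
$m_l=\Gamma M_l$, $l=1,\dots,L$, where $\Gamma>0$ is real and the $M_l$ are
pairwise co-prime positive integers. Let $D=\Gamma\prod_l M_l$, and let
$\langle y\rangle_m\in[0,m)$ be the residue of $y$ modulo $m$. We need the
CRT in the following form: if real numbers $b_1,\dots,b_L$ are congruent
modulo $\Gamma$, then exactly one $z\in[0,D)$ satisfies
$z\equiv b_l \pmod{m_l}$ for all $l$. Subtracting $b_1$ and dividing by
$\Gamma$ turns this into the usual statement for integers.

The unknowns $Y_1,\dots,Y_N$ are uniform on $[0,D)$. The error
$\Delta_{il}$ is Gaussian with mean $0$ and variance $\sigma_l^2>0$. The
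\emph{classification} $\bK=(K_1,\dots,K_L)$ consists of uniform
permutations of $\{1,\dots,N\}$. All these variables are independent. We
observe the array $\bR=(R_{il})$ given by
\[
R_{K_l(i)l}=\langle Y_i+\Delta_{il}\rangle_{m_l},
\]
and call its $l$th column the $l$th \emph{sample}. The residues
$r_{il}=\langle R_{il}\rangle_\Gamma$ are points on the circle
$\mathbb{R}/\Gamma\mathbb{Z}$.

Put $w_l=1/(2\sigma_l^2)$ and $W=\sum_l w_l$. For $x\in\mathbb{R}^L$, let
\[
S(x)=\sum_l w_lx_l,\qquad V(x)=\sum_l w_lx_l^2-\frac{S(x)^2}{W}.
\]
Adding a number to a vector means adding it to each coordinate. Completing
the square gives
\begin{equation}
\label{square}
\sum_l w_l(x_l+t)^2=V(x)+W\Big(t+\frac{S(x)}{W}\Big)^2 .
\end{equation}
Thus $V(x)$ is the minimum of the left side over $t$, and $V(x+t)=V(x)$.
We call $x$ \emph{short} if $x_l<x_k+\Gamma/2$ for all $k,l$.
Table~\ref{notation} collects the symbols.

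\begin{table}[t]
\caption{Notation}
\label{notation}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$N$, $L$ & Numbers of unknowns and of moduli\\
$R_{il}$, $r_{il}$ & An observation and its residue modulo $\Gamma$\\
$\tilde r_{il}$ & Representative of $r_{il}$ in $(\tau-\Gamma,\tau]$\\
$\bK$, $\bK^\tau$ & A classification; the one that sorts at $\tau$\\
$V(x)$ & Weighted sum of squared deviations of $x$\\
$C(\bK,\tau)$ & Sum of $V$ over the clusters of $\bK$ at $\tau$\\
$\cA$ & The event that Assumption 1 holds\\
\hline
\end{tabular}
\end{table}

\section{Algorithm One: Maximum a Posteriori Clustering by Cutting and Sorting}

\noindent In this section, we first compute the posterior of $\bK$ and then
find its maximizers. Let $I_i$ be the image on the circle of the interval
$[Y_i+\min_l\Delta_{il},\,Y_i+\max_l\Delta_{il}]$. The separation
assumption of \cite{source} is the following.

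\begin{cond}
The arcs $I_1,\dots,I_N$ do not cover the circle, and
$\max_l\Delta_{il}-\min_l\Delta_{il}<\Gamma/2$ for every $i$.
\end{cond}

Denote this event by $\cA$. A \emph{MAP classification} is one that
maximizes $\Pr(\bK\mid\bR,\cA)$.

\begin{df}
For $\tau\in\{r_{il}\}$, let $\tilde r_{il}$ be the representative of
$r_{il}$ modulo $\Gamma$ in $(\tau-\Gamma,\tau]$. The clusters and the cost
of the pair $(\bK,\tau)$ are
\[
x_i=(\tilde r_{K_l(i)l})_{l=1}^{L},\qquad
C(\bK,\tau)=\sum_{i=1}^N V(x_i).
\]
The pair is proper if all its clusters are short.
\end{df}

\begin{lm}
\label{posterior}
There is a constant $c(\bR)>0$ such that
\[
\Pr(\bK\mid\bR,\cA)=c(\bR)\,e^{-C(\bK,\tau)}
\]
for every proper pair $(\bK,\tau)$. A classification that belongs to no
proper pair has posterior probability zero.
\end{lm}

\begin{proof}
Put $Z_i=\langle Y_i+\Delta_{i1}\rangle_D$ and
$U_{il}=\Delta_{il}-\Delta_{i1}$. Then $U_{i1}=0$,
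\begin{equation}
\label{change}
R_{K_l(i)l}=\langle Z_i+U_{il}\rangle_{m_l},
\end{equation}
and $I_i$ is the image of the interval spanned by the coordinates of
$Z_i+U_i$. So $\cA$ is a condition on $(Z,U)$. Whatever the errors are, the
$Z_i$ are independent and uniform. Integrating out each $\Delta_{i1}$ by
(\ref{square}) therefore shows that $(\bK,Z,U)$ has density proportional to
$e^{-\sum_iV(U_i)}$.

Given $\bK$ and $\bR$, equation (\ref{change}) has at most one solution
$(Z,U)$ in $\cA$. Indeed, it fixes $U_{il}$ modulo $\Gamma$, hence $U_{il}$
itself because $|U_{il}|<\Gamma/2$, and then it fixes $Z_i$ by the CRT. The
map $(Z,U)\mapsto\bR$ is piecewise affine with Jacobian $\pm1$. Hence the
posterior of $\bK$ is proportional to $e^{-\sum_iV(U_i)}$ at the solution,
and is zero if there is none.

If $(\bK,\tau)$ is proper, take $U_i=x_i-x_{i1}$. The numbers
$R_{K_l(i)l}-U_{il}$ are all congruent to $x_{i1}$ modulo $\Gamma$, so the
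CRT gives a $Z_i\equiv x_{i1}\pmod\Gamma$ satisfying (\ref{change}). The
arcs are then the images of the intervals
$[\min_lx_{il},\max_lx_{il}]\subset(\tau-\Gamma,\tau]$. They are shorter
than $\Gamma/2$ and miss the points just above $\tau-\Gamma$. So this is
the solution in $\cA$, and $V(U_i)=V(x_i)$.

Conversely, if there is a solution in $\cA$, cut the circle at a point
outside all its arcs, and let $\tau$ be the last residue before that point.
Each $I_i$ unrolls to an interval shorter than $\Gamma/2$ that contains the
coordinates of $x_i$. Thus $(\bK,\tau)$ is proper.
\end{proof}

It remains to minimize the cost over proper pairs. Order vectors
coordinatewise, and write $x\wedge y$ and $x\vee y$ for the coordinatewise
minimum and maximum. We say that $x$ and $y$ \emph{cross} if neither
$x\le y$ nor $y\le x$.

\begin{lm}
\label{exchange}
If $x$ and $y$ cross, then
\[
V(x\wedge y)+V(x\vee y)<V(x)+V(y).
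\]
If $x$ and $y$ are short, so are $x\wedge y$ and $x\vee y$.
\end{lm}

\begin{proof}
Write $S(x\wedge y)=s$, $S(x)=s+a$ and $S(y)=s+b$. Then $S(x\vee y)=s+a+b$,
and crossing gives $a,b>0$. The squares of the coordinates contribute
equally to both sides, so the right side exceeds the left by
\[
\frac{s^2+(s+a+b)^2-(s+a)^2-(s+b)^2}{W}=\frac{2ab}{W}>0 .
\]
For the second claim, take the minimum, or the maximum, of the two
inequalities $x_l<x_k+\Gamma/2$ and $y_l<y_k+\Gamma/2$.
\end{proof}

For $\tau\in\{r_{il}\}$, let $\gamma_{(1)l}\le\dots\le\gamma_{(N)l}$ be the
numbers $\tilde r_{1l},\dots,\tilde r_{Nl}$ in increasing order. Let
$\bK^\tau$ be the classification whose $i$th cluster is
$(\gamma_{(i)1},\dots,\gamma_{(i)L})$. We call $\tau$ a \emph{cutting
point} if $(\bK^\tau,\tau)$ is proper. Renumbering the clusters, or
exchanging equal residues within a sample, does not affect the posterior,
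and we identify classifications that differ only in these ways.

\begin{thm}
\label{main}
Under Assumption 1, a cutting point exists. The MAP classifications are
exactly the $\bK^\tau$ for which $\tau$ minimizes
\begin{equation}
\label{score}
C(\bK^\tau,\tau)=\sum_{i=1}^N\bigg[\sum_{l=1}^L w_l\gamma_{(i)l}^2
-\frac1W\Big(\sum_{l=1}^L w_l\gamma_{(i)l}\Big)^2\bigg]
\end{equation}
among the at most $NL$ cutting points.
\end{thm}

\begin{proof}
By Lemma~\ref{posterior}, proper pairs exist, and the MAP classifications
are those that occur in a proper pair of least cost. Let $(\bK,\tau)$ be
such a pair. If two of its clusters cross, replace them by their minimum
and maximum. This only exchanges residues within samples, so by
Lemma~\ref{exchange} it gives a proper pair of smaller cost, which is
impossible. Hence the clusters can be numbered so that
$x_1\le\dots\le x_N$, and this says that $\bK=\bK^\tau$. Minimizing over
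all proper pairs is therefore the same as minimizing over the proper pairs
$(\bK^\tau,\tau)$.
\end{proof}

The same exchange, with shortness ignored, shows that $\bK^\tau$ minimizes
$C(\cdot,\tau)$ for every fixed $\tau$. This is the statement that
\cite{source} and \cite{revised} take from the rearrangement inequality.
Algorithm~\ref{alg} is their procedure, with the test that
Theorem~\ref{main} requires added as Step~3.

\begin{algorithm}
\caption{MAP Clustering under Assumption 1}
\label{alg}
\textbf{Input:} $\Gamma$, the weights $w_l$ and the observations $R_{il}$.

1. Reduce each $R_{il}$ modulo $\Gamma$ to get $r_{il}$.

2. For each $\tau\in\{r_{il}\}$, sort every sample in
$(\tau-\Gamma,\tau]$ and group the entries of equal rank.

3. Discard $\tau$ if one of its clusters is not short.

4. Among the remaining $\tau$, choose one minimizing (\ref{score}).

\textbf{Output:} The classification $\bK^\tau$.
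\end{algorithm}

\section{Algorithm Two: Optimal Matching by a Cyclic Shift}

\noindent The second algorithm of \cite{source} alternates between
estimating the common residues $\langle Y_i\rangle_\Gamma$ and matching each
sample to the estimates. In this section, we derive its matching rule from
Lemma~\ref{exchange}. Assumption 1 is not needed.

Let $\mu_1\le\dots\le\mu_N$ be the estimates and $r_1\le\dots\le r_N$ the
residues of one sample, all in $[0,\Gamma)$. Extend the latter to a
nondecreasing sequence $(r_j)_{j\in\mathbb{Z}}$ by $r_{j+N}=r_j+\Gamma$.
With $d_\Gamma(u,v)=\min_{k\in\mathbb{Z}}|u-v+k\Gamma|$, the task is to
minimize
\begin{equation}
\label{match}
\sum_{i=1}^N d_\Gamma^2(\mu_i,r_{K(i)})
\end{equation}
over the permutations $K$ of $\{1,\dots,N\}$.

\begin{thm}
For some integer $\zeta$, the cyclic shift $K(i)\equiv i+\zeta\pmod N$
minimizes (\ref{match}).
\end{thm}

\begin{proof}
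We use Lemma~\ref{exchange} in $\mathbb{R}^2$ with $w_1=w_2=2$, so that
$V(u,v)=(u-v)^2\ge d_\Gamma^2(u,v)$. Take an optimal $K$ and put
$p_i=(\mu_i,y_i)$, where $y_i$ is a representative of $r_{K(i)}$ nearest to
$\mu_i$. Then $V=d_\Gamma^2$ at every translate $p_i+k\Gamma$,
$k\in\mathbb{Z}$.

Two translates of the same $p_i$ do not cross. If translates of $p_i$ and
$p_j$ with $i\ne j$ crossed, their minimum and maximum would represent
$\mu_i$ and $\mu_j$ with partners exchanged. By Lemma~\ref{exchange}, that
exchange would lower (\ref{match}). So all the translates, counted with
multiplicity, can be listed in nondecreasing order.

The second coordinates of this list run through the sequence $(r_j)$. The
points $p_1,\dots,p_N$ are the entries with first coordinate in
$[0,\Gamma)$, so they occupy $N$ consecutive places. After renumbering
equal $\mu_i$, we get $y_i=r_{i+\zeta}$ for some $\zeta$ and all $i$.
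\end{proof}

\section{Choice of the Cutting Point and Examples}

\noindent In this section, we show that Theorem~\ref{main} departs from the
earlier statements only where they fail. In both examples all $w_l$ equal
$1$. The conclusions follow from strict inequalities, so they persist under
small changes of the data and hold with positive probability.

The rule printed in \cite[Theorem~1]{source} minimizes
$Q(\tau)=\sum_i(\sum_lw_l\gamma_{(i)l})^2$. Compared with (\ref{score}), it
has the opposite sign and omits a term that depends on $\tau$. Both points
are repaired in \cite[Eq.~(14)]{revised}, which maximizes the negative of
(\ref{score}).

\begin{ex}
Let $\Gamma=12$, with samples $\{1,7\}$ and $\{5,11\}$. All four residues
are cutting points.
\[
\begin{array}{r|cc|r|r}
\tau & x_1 & x_2 & Q & C\\ \hline
1 & (-5,-7) & (1,-1) & 144 & 4\\
5 & (-5,-1) & (1,5) & 72 & 16\\
7 & (1,-1) & (7,5) & 144 & 4\\
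11 & (1,5) & (7,11) & 360 & 16
\end{array}
\]
The MAP classification pairs $1$ with $11$. Minimizing $Q$ and maximizing
$Q$ both pair $1$ with $5$.
\end{ex}

Both \cite{source} and \cite{revised} compare all $NL$ residues $\tau$
without testing whether the sorted clusters are short. The test is needed
even with the correct score.

\begin{ex}
Let $\Gamma=100$, with samples $\{24,99\}$, $\{0,50\}$ and $\{1,76\}$. Here
$3V(x)=\sum_{k<l}(x_k-x_l)^2$.
\[
\begin{array}{r|cc|c}
\tau & x_1 & x_2 & 3C\\ \hline
0 & (-76,-50,-99) & (-1,0,-24) & 4712\\
1 & (-76,-50,-24) & (-1,0,1) & 4062\\
24 & (-1,-50,-24) & (24,0,1) & 4712\\
50 & (-1,0,-24) & (24,50,1) & 4712\\
76 & (-1,0,1) & (24,50,76) & 4062\\
99 & (24,0,1) & (99,50,76) & 4712
\end{array}
\]
The residues $0$, $24$, $50$ and $99$ are cutting points, so the data are
compatible with Assumption 1. However, the least cost in the table occurs
at $\tau=1$ and $\tau=76$. Both choices group $24$, $50$ and $76$ together,
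and no arc shorter than $52>\Gamma/2$ contains these three points. Without
Step~3, the output therefore has posterior probability zero given $\cA$.
\end{ex}

\section{Conclusion and Prospect}

\noindent In this paper, the MAP clustering theorem of Du, Wang and Xiao is
reduced to two observations. Under Assumption 1, the data and the labels
determine the differences of the errors, so the posterior is a single
Gaussian term. Two crossing clusters can always be improved without
violating the assumption, so optimal clusters are sorted. The second
observation also yields the cyclic matching theorem. Without Assumption 1,
many wrappings contribute to the posterior and Lemma~\ref{posterior} no
longer applies. We do not know whether the exact MAP classification can
then be found in time polynomial in both $N$ and $L$.

\end{document}
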